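\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\supp}{\operatorname{supp}}

\title{Hardness of Intrusion Detection Games on Graphs:\\
Short Proofs from Balanced Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender with a limited budget places sensors on the edges of a network, and an attacker
chooses routes to valuable targets. Lin, Zhang, Zhang, Chan, and Xue proved that three problems
in this game are NP-hard: finding either player's best response to an explicit mixed strategy,
and finding a mixed strong Stackelberg equilibrium. Their proof uses a different source problem
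for each. We obtain all three statements from \textsc{Partition}, by one payoff formula for the
attacker and one for the defender. The instances have one source, one target, perfect sensors,
and zero-sum payoffs $\pm1$. We also give a short proof of their companion theorem, that optimal
pure defense is NP-hard with one source, several targets, and perfect sensors of unit cost. The
\textsc{Partition} reductions use numbers written in binary. A supplementary argument shows that
the three mixed problems are strongly NP-hard, the third when several targets and general-sum
payoffs are allowed.
\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup

\section{Introduction}
\label{sec:introduction}

The operator of an infrastructure network can rarely afford to monitor every link, and an
intruder will route around the links that are likely to be watched. Lin, Zhang, Zhang, Chan, and
Xue \cite{lin2026} model this conflict as a game on a graph. The defender buys sensors for edges
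under resource constraints. The attacker picks routes after seeing the placement, or only its
distribution, or neither.

The main computational question is whether optimal play can be found efficiently. Lin et al.\
answer it with two theorems. Their Theorem~5.2 states that both best response problems against
mixed strategies are NP-hard, as is mixed Stackelberg optimization. Its three parts are reduced
from \textsc{Max-Cut}, \textsc{Maximum Coverage}, and \textsc{Knapsack}. Their Theorem~4.3,
reduced from \textsc{Clique}, states that pure Stackelberg optimization is NP-hard even with one
source, perfect sensors of unit cost, and payoffs $\pm1$. We prove both theorems in full, using
only the NP-completeness of \textsc{Partition} and \textsc{Max-Cut}.

Related hardness results are known in several models. Chang and Amir \cite{chang2007} treat
reliable paths under a hidden state by a two-step reduction through string templates. Both best
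response problems are hard in zero-sum network security games \cite{jain2011} and in layered
graph games \cite{cerny2024}. For contested route planning, \v{C}ern\'y, Iyengar, and Kroer
\cite{cerny2025} let one \textsc{Knapsack} reduction serve for both the equilibrium and the
interdictor's response, an economy that we adopt. Our instance for this purpose is essentially a
case of the budgeted search game in \cite{hellerstein2019}, and hiding with probability
proportional to cost is a familiar strategy in that literature. Pure defense with perfect sensors
is an unbalanced cut problem \cite{hayrapetyan2005,zhang2014}. Fomin, Golovach, and Korhonen
\cite[Theorem~13]{fomin2013} prove its unweighted form hard from \textsc{Clique} in regular
graphs.

Our constructions combine known ingredients. The chain of binary choices and the private paths
from the source both appear in \cite{lin2026}. The product formula for the attacker is the one
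behind Karp's reduction from \textsc{Partition} to weighted \textsc{Max-Cut} \cite{karp1972}.
Padding and complementing a graph is the device by which Garey, Johnson, and Stockmeyer
\cite{garey1976} pass from \textsc{Max-Cut} to minimum bisection. With these ingredients, this
report makes three contributions.

\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
\item For the pure game, we compute the exact price of protecting a set of targets and compare
it with the budget. This replaces the degree correction, the bound on induced edges, and the
monotonicity argument of \cite[Appendix~A]{lin2026}.

\item For the mixed game, we read a \textsc{Partition} instance as a probability vector $w$. On
two-edge paths arranged in series of pairs, the attacker's payoff is $w(J)(1-w(J))$. On two-edge
paths arranged in parallel, the defender's payoff is $2w(J)-1$, subject to $w(J)\le1/2$. The
second formula settles the defender's response and the equilibrium together. The layered coverage
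graph, the imperfect sensors, and the instance-dependent payoffs of
\cite[Appendix~C]{lin2026} are no longer needed, and all three parts hold for zero-sum games with
a single target.

\item The reductions of Lin et al.\ for the two response problems also give strong NP-hardness,
which their theorem does not assert and \textsc{Partition} does not supply. We recover it on the
graphs already built. We also prove it for mixed Stackelberg optimization with one sensor,
several targets, and general-sum payoffs. Neither theorem depends on this supplement.
\end{enumerate}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:pure} and~\ref{sec:mixed} contain the
complete proofs of the two theorems, and Appendix~\ref{app:strong} proves the supplement.

\section{System Model and Player Strategies}
\label{sec:model}

Hardness for a subclass of games implies hardness for the whole model. We therefore describe only
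the subclass of \cite{lin2026} that the proofs use, and call its members \emph{basic instances}.

\subsection{Network Environment}

The network is a simple undirected graph $G$ with one source $s$ and a set $\mathcal T$ of
targets, all distinct from $s$ and reachable from it. A \emph{route} is a simple path from $s$ to
a target.

We use one gadget. A \emph{bundle} of width $m$ from $x$ to $y$ consists of $m$ paths of length
two from $x$ to $y$, each through a new middle vertex. These paths are its \emph{branches}, and
the first edge of a branch is its \emph{gate}.

\subsection{Defender and Attacker Strategies}

Certain edges are \emph{sensable}. Each offers one sensor, which has a given cost, detects with
probability one, is processed locally, and raises no false alarms. The server and false alarm
constraints of \cite{lin2026} then hold automatically. A \emph{configuration} is a set $z$ of
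sensable edges, and it is \emph{feasible} if its total cost is at most the budget $B_D$. A route
is detected exactly when it contains an edge of $z$.

An attacker action $a$ is a possibly empty set of routes with distinct targets. A mixed defender
strategy $\sigma$ is a distribution over feasible configurations, and a mixed attacker strategy
$\mu$ is a distribution over actions. Each is represented by listing its support and
probabilities.

\subsection{Utility Functions}

A route to $t$ pays player $i\in\{D,A\}$ the amount $U_i^d(t)$ if it is detected and $U_i^u(t)$
otherwise, where $U_D^d,U_A^u>0$ and $U_D^u,U_A^d<0$. Payoffs add over the routes of an action,
so the empty action pays zero. We write $\bar U_i$ for expected payoff.

Let $V_D^+(\sigma)$ and $V_D^-(\sigma)$ be the largest and smallest defender payoffs among the
attacker's best responses to $\sigma$. They correspond to \emph{strong} and \emph{pessimistic}
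tie-breaking. A mixed strong Stackelberg equilibrium (SSE) consists of a maximizer of $V_D^+$ and
a best response that attains this value. The pure Stackelberg problems maximize $V_D^+$ or
$V_D^-$ over single feasible configurations.

An instance has \emph{unit payoffs} if $U_D^d=U_A^u=1$ and $U_D^u=U_A^d=-1$ at every target. Such
a game is zero sum, so both tie-breaking rules give the value
\begin{equation}
 V_D(\sigma)=\min_a\bar U_D(\sigma,a).
 \label{eq:value}
\end{equation}

\section{Pure Stackelberg Game}
\label{sec:pure}

For a graph $H$ and a vertex set $W$, let $\delta_H(W)$ be the number of edges with exactly one
end in $W$. Given a simple graph $H$ and an integer $k$, \textsc{Max-Cut} asks whether
$\delta_H(W)\ge k$ for some $W$. This problem is NP-complete \cite{garey1976}.

\begin{theorem}[{Lin et al.\ \cite[Theorem~4.3]{lin2026}}]
\label{thm:pure}
Under either tie-breaking rule, finding an optimal pure configuration is NP-hard, even for basic
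instances with unit payoffs in which every edge is sensable at cost one.
\end{theorem}

\begin{proof}
Take a \textsc{Max-Cut} instance $(H,k)$ on $n$ vertices, where we may assume $1\le k\le n^2$.
Add $n$ isolated vertices to $H$, and let $\mathcal T$ be the resulting set of $2n$ vertices. The
new vertices can pad either side of a cut, so the answer is yes exactly when $\delta_H(W)\ge k$
for some $W$ of size $n$. Form $G$ from the complement $\overline H$ of the padded graph by adding
a source $s$ and a bundle of width $n^2$ from $s$ to each target. Set $B_D=n^3+n^2-k$.

Say that $z$ \emph{protects} a target if deleting $z$ disconnects it from $s$. The attacker skips
the protected targets and reaches all others undetected. Hence $V_D(z)=|W|-2n$, where $W$ is the
protected set. To protect exactly $W$, the defender needs one edge from each branch leading to
$W$ and every edge of $\overline H$ leaving $W$, and these edges suffice. The price of $W$ is
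therefore
\[
 n^2|W|+\delta_{\overline H}(W).
\]
If $|W|>n$, the price is at least $n^3+n^2>B_D$. If $|W|=n$, then
$\delta_{\overline H}(W)=n^2-\delta_H(W)$, so the price is at most $B_D$ exactly when
$\delta_H(W)\ge k$. Thus an optimal configuration protects at least $n$ targets if and only if
the answer is yes, and one graph search checks this.
\end{proof}

\section{Mixed Stackelberg Game}
\label{sec:mixed}

Now the attacker sees the distribution $\sigma$ but not the configuration drawn from it.

\subsection{Computational Complexity}

Given positive integers $c_1,\ldots,c_n$, \textsc{Partition} asks whether they can be split into
two parts of equal sum. This problem is NP-complete \cite{karp1972}.

\begin{theorem}[{cf.\ Lin et al.\ \cite[Theorem~5.2]{lin2026}}]
\label{thm:mixed}
Each of the following problems is NP-hard, even for basic instances with unit payoffs and a single
target, so that an action contains at most one route:
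\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item finding an attacker best response to an explicitly listed $\sigma$;
\item finding a pure defender best response to an explicitly listed $\mu$;
\item finding a mixed SSE, or only its defender payoff.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize a \textsc{Partition} instance to the probability vector $w_i=c_i/\sum_jc_j$. For
$J\subseteq\{1,\ldots,n\}$, write $w(J)=\sum_{i\in J}w_i$, and call $J$ \emph{balanced} if
$w(J)=1/2$. We must decide whether a balanced set exists.

\paragraph{Part (i): $n$ bundles of width two.}
Join $s$ to the target by $n$ bundles in series, each with an upper and a lower branch. The
sensable edges are the gates, each of cost one, and $B_D=2$. The routes are the paths $r_J$, where
$J$ is the set of bundles crossed by the upper branch.

With probability $1/2$, the strategy $\sigma$ senses nothing. Otherwise it draws $i$ and $j$
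independently from $w$ and senses the upper gate of bundle $i$ and the lower gate of bundle $j$.
Route $r_J$ avoids these two gates exactly when $i\notin J$ and $j\in J$. If this event has
probability $p$, the route is undetected with probability $(1+p)/2$ and earns the attacker $p$.
Hence
\begin{equation}
 \bar U_A(\sigma,r_J)=\Pr[i\notin J,\ j\in J]=w(J)\bigl(1-w(J)\bigr)\le\tfrac14,
 \label{eq:attacker}
\end{equation}
with equality exactly when $J$ is balanced. The empty action earns zero. So a best response is a
route $r_J$ with $J$ balanced if and only if a balanced set exists.

\paragraph{Parts (ii) and (iii): one bundle of width $n$.}
Join $s$ to the target by a single bundle of width $n$. The sensable edges are the gates, gate $i$
costs $w_i$, and $B_D=1/2$. The feasible configurations are thus the sets $J$ with $w(J)\le1/2$.
Let $\mu$ take branch $i$ with probability $w_i$. A feasible $J$ detects this attack with
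probability $w(J)$, so
\begin{equation}
 \bar U_D(J,\mu)=2w(J)-1\le0,
 \label{eq:defender}
\end{equation}
with equality exactly when $J$ is balanced. A best response to $\mu$ is therefore balanced if any
set is, which proves (ii).

By \eqref{eq:value} and \eqref{eq:defender}, every $\sigma$ satisfies
$V_D(\sigma)\le\bar U_D(\sigma,\mu)\le0$, and $V_D(\sigma)=0$ forces every set in $\supp(\sigma)$
to be balanced. Conversely, if $J$ is balanced, then $J$ and its complement are both feasible. A
fair coin between them detects every route with probability $1/2$ and has value zero. So the SSE
payoff is zero if and only if a balanced set exists, which proves (iii).

Both graphs have $O(n)$ edges. The two input strategies have supports of size $n^2+1$ and $n$,
and their probabilities have polynomial encoding length. The reductions therefore run in
polynomial time.
\end{proof}

The instance for part (iii) is zero sum, so its pessimistic Stackelberg optimum and its mixed Nash
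equilibria have the same defender payoff as its SSE. Computing either of them is thus NP-hard as
well.

\subsection{Hardness with Small Numbers}

The proof of Theorem~\ref{thm:mixed} relies on the binary encoding of $w$. The difficulty persists
when all numbers are ratios of polynomially bounded integers, although our argument for
problem~(iii) then needs more general instances.

\begin{proposition}
\label{prop:strong}
Consider basic instances in which every sensor has cost one. Problems (i) and (ii) are strongly
NP-hard with a single target and unit payoffs. Problem (iii) is strongly NP-hard with $B_D=1$,
provided that several targets and general-sum payoffs are allowed.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:strong}, which reuses the chain from Theorem~\ref{thm:mixed} for (i) and
(ii) and the graph from Theorem~\ref{thm:pure} for (iii).
\end{proof}

\section{Conclusion}
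\label{sec:conclusion}

Both hardness theorems of Lin et al.\ come down to splitting a set in half. In our pure instance,
the defender can afford to protect half of the targets only along a large cut of the input graph.
In our mixed instances, a player reaches an evident upper bound on its payoff only by splitting a
probability vector evenly. One gadget, perfect sensors, and payoffs $\pm1$ suffice for both
theorems, and the mixed theorem needs only one target.

\appendix

\section{Proof of Proposition~\ref{prop:strong}}
\label{app:strong}

\begin{proof}
In the first two parts, $H$ is a simple graph on $\{1,\ldots,n\}$ with $m\ge1$ edges, and $G$ is
the chain of $n$ bundles from Theorem~\ref{thm:mixed}(i).

\paragraph{Part (i): attacker best response via \textsc{Max-Cut}.}
Define $\sigma$ as before, but draw $(i,j)$ uniformly from the $2m$ oriented edges of $H$, as in
\cite{lin2026}. The first equality in \eqref{eq:attacker} gives
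$\bar U_A(\sigma,r_J)=\delta_H(J)/(2m)$. The maximum is positive, so every best response is a
route that encodes a maximum cut.

\paragraph{Part (ii): defender best response via \textsc{Vertex Cover}.}
It is NP-complete to decide whether at most $k$ vertices meet all edges of $H$ \cite{karp1972}.
We specialize the covering reductions of \cite{jain2011,lin2026}. Make only the upper gates
sensable, set $B_D=k$, and let $\mu$ be uniform over the routes $r_{\{i,j\}}$ for which $\{i,j\}$
is an edge of $H$. The gates indexed by $J$ detect $r_{\{i,j\}}$ exactly when $J$ meets $\{i,j\}$.
A best response therefore earns $1$ if and only if the required cover exists.

\paragraph{Part (iii): mixed SSE with one sensor.}
We make the defender's payoff count the targets whose attack is deterred. Deterrence thresholds
also underlie the weak NP-hardness of Stackelberg play against multiple attacks in
\cite{korzhyk2011}.

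Take the graph built from $(H,k)$ in Theorem~\ref{thm:pure}, with $n\ge2$. Denote the budget used
there by $B=n^3+n^2-k$, and note that $B\ge n^3\ge4n$. Now set $B_D=1$ and change $U_A^d$ to $1-B$
at every target. A route detected with probability $d$ pays the attacker $1-Bd$ and the defender
$2d-1$.

Given $\sigma$, let $d_t$ be the least detection probability of a route to $t$, and let
$W=\{t:d_t\ge1/B\}$. Each target outside $W$ is attacked along a route attaining $d_t$. Under
strong tie-breaking no target in $W$ is attacked, because at a tie the attack would pay the
defender $2/B-1<0$. Hence
\[
 V_D^+(\sigma)=|W|-2n+2\sum_{t\notin W}d_t.
\]
The last term is nonnegative and smaller than $4n/B\le1$. So $V_D^+(\sigma)\ge-n$ exactly when
$|W|\ge n$.

If a set $z$ of at most $B$ edges protects at least $n$ targets, then placing the sensor uniformly
on $z$ gives $|W|\ge n$. Conversely, suppose that $|W|\ge n$ for some $\sigma$. With one sensor,
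edge-disjoint routes are detected in disjoint events, so there are at most $B$ pairwise
edge-disjoint routes to $W$. Menger's theorem \cite[Section~3.3]{diestel2017} states that the
largest number of edge-disjoint paths from $s$ to $W$ equals the smallest number of edges
separating $s$ from $W$. Thus at most $B$ edges protect all of $W$.

The SSE payoff is therefore at least $-n$ exactly when some set of at most $B$ edges protects at
least $n$ targets. By the proof of Theorem~\ref{thm:pure}, this happens exactly when $H$ has a cut
of size at least $k$.

In all three parts, every number is a ratio of polynomially bounded integers.
\end{proof}

\end{document}
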